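# On Short 0/1 Circuit Walks in the Forest Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuit walks generalize walks along the edges of a polyhedron. Borgwardt, Crawford, Kafer, Lee, and Morrison proved that the rank formulation of the forest polytope has constant circuit diameter, even though its circuit imbalance can be exponential. Their bound is 9 for general graphs and 7 for complete graphs.

We give a simpler proof, which yields the bound 6 for every graph. It uses one family of 0/1 circuits and one observation on longest paths: two steps reduce any forest to at most two edges. A separate refinement lowers the bound to 5, which is within one of the best possible constant. We also derive the same authors' four theorems on exponential imbalance of edge-set constraints from a single recurrence.

**Keywords:** circuit diameter, circuit imbalance, 0/1 circuits, forest polytope

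**MSC codes:** 52B05, 52B12, 90C05, 90C27

## 1 Introduction

The *circuits* of a linear system are the directions that can occur as edges of its feasible region when the right-hand side varies [5, 9]. Allowing maximal steps in all of these directions leads to the *circuit diameter* of Borgwardt, Finhold, and Hemmecke [2]. For a polyhedron in standard form with $m$ equations, Natura [8] bounded this diameter by $O(m^2\log m)$.

Polytopes from combinatorial optimization can have much shorter walks. Kafer, Pashkovich, and Sanità [7] found constant circuit diameters for the matching and traveling salesman polytopes of complete graphs. Kafer's thesis [6] introduces the circuit diameter of a possibly redundant formulation and, according to its abstract, also treats formulations of the spanning tree and matroid polytopes.

Our starting point is the work of Borgwardt, Crawford, Kafer, Lee, and Morrison [1]. They show that very simple constraints on the edges of a graph make the *circuit imbalance*, a measure originating in [3], exponentially large. The rank inequalities of the forest polytope include such constraints. Nevertheless, they prove that a constant number of steps along circuits with entries in $\{0,\pm1\}$ connects any two forests. This diameter theorem is the main result that we reprove.

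Section 1.1 fixes the terminology. Section 1.2 states the results and identifies the ideas taken from earlier work.

### 1.1 Preliminaries

All graphs $G=(V,E)$ are finite and simple. An edge is a two-element subset of $V$, and a forest is an acyclic subset of $E$. We write $E[U]$ for the set of edges inside $U\subseteq V$. For $S\subseteq E$, we write $\mathbf X(S)$ for its characteristic vector and put $\mathbf x(S)=\sum_{e\in S}\mathbf x(e)$. Adding and deleting an edge are denoted by $S+e$ and $S-e$.

We consider systems $B\mathbf x\le\mathbf d$ in which the rows of $B$ include every unit vector, up to sign.

**Definition 1 (Circuits).** A vector $\mathbf g\ne\mathbf 0$ is a **circuit** if no $\mathbf y\neq\mathbf 0$ satisfies $\operatorname{supp}(B\mathbf y)\subsetneq\operatorname{supp}(B\mathbf g)$. It is a **0/1 circuit** if its entries lie in $\{0,\pm1\}$. The **circuit imbalance** $\kappa(B)$ is the largest absolute ratio of two nonzero entries of a circuit.

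Scaling a circuit affects neither imbalance nor walks, so we do not normalize.

**Definition 2 (Circuit walks).** A **circuit step** leads from a feasible point $\mathbf x$ to $\mathbf x+\epsilon\mathbf g$, where $\mathbf g$ is a circuit and $\epsilon>0$ is as large as feasibility permits. A **circuit walk** is a sequence of such steps. The **circuit diameter** is the least $k$ such that every extreme point can be reached from every other in at most $k$ steps.

**Definition 3.** The **forest polytope** $P(G)\subseteq\mathbb R^E$ is given by

$$
\mathbf x(E[U])\le |U|-1\quad(\emptyset\ne U\subseteq V),\qquad \mathbf x(e)\ge0\quad(e\in E).\tag{MWF}
$$

By a theorem of Edmonds [4], the extreme points of $P(G)$ are exactly the vectors $\mathbf X(F)$ for forests $F$. This is the only outside result used in our diameter bounds. The rows with $|U|=2$ show that $P(G)\subseteq[0,1]^E$. As in [1], circuits refer to the system (MWF) as written, including any redundant rows.

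### 1.2 Contributions

Theorems 4.12 and 4.13 of [1] bound the circuit diameter of (MWF) by 9 in general and by 7 for complete graphs. These are the best earlier bounds we know of. Both follow from the next statement.

**Theorem 1.1.** *For every graph $G$, any two extreme points of $P(G)$ are joined by a circuit walk of at most 6 steps that uses only 0/1 circuits and visits only extreme points.*

The proof consists of Lemma 3.1 and the three short paragraphs that open Section 3.2. It is independent of the rest of the paper.

Two ideas come from [1]. One is to certify a circuit through *balanced pairs*, that is, rows that meet its support in two edges of opposite value. The other is to delete a leaf edge and then restore it while deleting many other edges. Similar certificates, and a similar use of an auxiliary edge, appear for matchings in [7].

In [1], each forest is split into two parts, which are removed in separate rounds along different types of circuits. That argument draws on Lemmas 4.2, 4.4, and 4.7 there, and on a cited bound for small graphs. The bound 7 needs a second construction with three cases. Our new step is to take the leaf edge at the end of a *longest path* and to keep the next edge of that path. Everything else can then be removed at once. This eliminates the splitting, the second round, and the separate treatment of small and complete graphs.

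We add three complements. Section 2 replaces the four constructions in Theorems 2.1–2.4 of [1] with one recurrence. Theorem 3.2 improves 6 to 5 by a longer argument, given in Appendix A. Proposition 3.3 confirms that no bound below 4 holds for all graphs. We do not revisit the coloring results of [1].

## 2 Exponential Circuit Imbalance from One Recurrence

Let $\mathcal H$ assign to each graph $G$ a family $\mathcal H(G)\subseteq 2^E$. Let $B(G,\mathcal H)$ consist of the rows $\mathbf X(H)$ for $H\in\mathcal H(G)$, together with an identity matrix. As in [1], we use vanishing rows to force geometric growth within a circuit. We first recall a standard fact (cf. [9]).

**Lemma 2.1.** *If $\mathbf g(a)\ne0$, then some circuit $\mathbf y$ satisfies $\mathbf y(a)\neq0$ and $\operatorname{supp}(B\mathbf y)\subseteq\operatorname{supp}(B\mathbf g)$.*

*Proof.* Among all vectors with these two properties, choose $\mathbf y$ with $\operatorname{supp}(B\mathbf y)$ minimal. Suppose $\mathbf z\ne\mathbf 0$ has $\operatorname{supp}(B\mathbf z)\subsetneq\operatorname{supp}(B\mathbf y)$. Minimality gives $\mathbf z(a)=0$. Since $B\mathbf z\ne\mathbf 0$, subtracting a suitable multiple of $\mathbf z$ from $\mathbf y$ shrinks $\operatorname{supp}(B\mathbf y)$ and preserves $\mathbf y(a)$, a contradiction. ∎

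**Theorem 2.2.** *Fix one of the following types of edge sets, and suppose that $\mathcal H(G)$ contains all sets of that type for every $G$:*

1. *sets of three edges,*
2. *stars with three edges,*
3. *paths with three edges,*
4. *paths with four edges,*
5. *cycles with four edges,*
6. *sets $E[U]$ with $|U|=5$.*

*Then for each $k\ge1$ there is a graph $G$ with at most $4k+2$ edges and $\kappa(B(G,\mathcal H))\ge2^{k-1}$.*

*Proof.* Take distinct edges $a_i,b_i$ for $0\le i\le k$. Put $\mathbf g(a_i)=\mathbf g(b_i)=(-2)^i$, and let $\mathbf g$ vanish on all other edges. Then $\mathbf g$ sums to zero on each of the triples

$$
\{a_i,b_i,a_{i+1}\},\qquad\{a_i,b_i,b_{i+1}\}\qquad(0\le i<k).
$$

Suppose each triple equals $H\cap\operatorname{supp}(\mathbf g)$ for some $H\in\mathcal H(G)$. Lemma 2.1 gives a circuit $\mathbf y$ with $\mathbf y(a_1)\ne0$ that vanishes outside $\operatorname{supp}(\mathbf g)$ and sums to zero on every triple. Hence

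$$
\mathbf y(a_{i+1})=\mathbf y(b_{i+1})=-\mathbf y(a_i)-\mathbf y(b_i)\qquad(0\le i<k),
$$

and therefore $\mathbf y(a_k)=(-2)^{k-1}\mathbf y(a_1)$.

It remains to realize the triples. For types 1 and 2, let all the edges $a_i,b_i$ form a star. For the other types, use the comb with $a_i=v_iv_{i+1}$ and $b_i=v_iw_i$. Each triple is an induced path of this tree starting at $w_i$, which settles type 3. For type 4, add a vertex adjacent to $w_0,\dots,w_{k-1}$. For type 5, join the two ends of each of the $2k$ paths by a new edge. For type 6, add an isolated vertex. In every case, at most $2k$ edges are added to the original $2k+2$. ∎

This gives imbalance $2^{\Omega(|E|)}$, which is also what the constructions in [1] establish. The notation $\Omega(2^{|E|})$ used there has to be read in this sense. Indeed, a circuit is proportional to the vector of signed maximal minors of $|E|-1$ independent rows. If $\mathcal H(G)$ consists only of three-edge sets, Hadamard's inequality therefore bounds the imbalance by $3^{(|E|-1)/2}$.

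## 3 Circuit Walks between Forests

From now on, $B$ is the constraint matrix of (MWF). For forests $A$ and $A'$, we write $A\leftrightarrow A'$ if each of $\mathbf X(A)$ and $\mathbf X(A')$ is reached from the other by one step along a 0/1 circuit.

### 3.1 One Family of 0/1 Circuits

Every step in our walks trades a single edge for a possibly empty set of edges.

**Lemma 3.1.** *Let $A,A'$ be forests with $A\setminus A'=\{e\}$. Suppose that the symmetric difference $A\triangle A'$ contains no triangle through $e$ and no three-edge path beginning with $e$. Then $A\leftrightarrow A'$.*

*Proof.* Let $S=A'\setminus A$ and $\mathbf g=\mathbf X(A)-\mathbf X(A')$. Thus $\mathbf g$ is $1$ on $e$, $-1$ on $S$, and $0$ elsewhere. Suppose that $\operatorname{supp}(B\mathbf y)\subseteq\operatorname{supp}(B\mathbf g)$. By the nonnegativity rows, $\mathbf y$ vanishes outside $S+e$.

For $f\in S$, the vertex set $U=e\cup f$ contains no third edge of $S+e$, since such an edge would complete a forbidden triangle or path. The row for $U$ thus vanishes on $\mathbf g$, and so $\mathbf y(e)+\mathbf y(f)=0$. Hence $\mathbf y=\mathbf y(e)\,\mathbf g$, which shows that $\pm\mathbf g$ are circuits.

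In either direction the step of length 1 is maximal, because a longer one would move coordinate $e$ out of $[0,1]$. ∎

In particular, adding an edge, deleting an edge, or exchanging one edge for another is a circuit step whenever the result is a forest.

### 3.2 Bounds on the Circuit Diameter

*Proof of Theorem 1.1.* Let $F$ be a nonempty forest, and let $v_0v_1\cdots v_\ell$ be a longest path in $F$. Put $e=v_0v_1$, and let $K$ consist of the first $\min\{2,\ell\}$ edges of this path. We claim that

$$
F\;\leftrightarrow\;F-e\;\leftrightarrow\;K.
$$

The first step deletes one edge. For the second, apply Lemma 3.1 with $A=K$ and $A'=F-e$. Their symmetric difference is $(F\setminus K)+e$, which has no triangle. Since $v_0$ is a leaf, a three-edge path in this set beginning with $e$ would have the form $v_0v_1wx$ with $v_1w\notin K$. As $F$ is acyclic, $xwv_1\cdots v_\ell$ would then be a path in $F$ of length $\ell+1$. This is impossible, and the claim follows.

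So every forest is within two steps of a forest with at most two edges. Any two such small forests are within two steps of each other: exchange edges until one contains the other, then add or delete the remaining ones. The intermediate sets have at most two edges and hence are forests. All steps are reversible, so $2+2+2=6$ steps suffice. ∎

One step can be saved by starting to build the second forest while the first is being removed. Lemma 3.1 is again the only tool, and the proof is in Appendix A.

**Theorem 3.2.** *Theorem 1.1 holds with 5 in place of 6.*

In the other direction, Theorem 4.14 of [1] gives a lower bound of 3, and the discussion after it notes that 4 steps are usually needed. Following that reasoning, we verify one example in full, allowing arbitrary circuits and fractional intermediate points.

**Proposition 3.3.** *If $G$ is a path with four edges, then (MWF) has circuit diameter at least 4.*

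*Proof.* Let $\mathbf g$ be a circuit with at least two nonzero entries. Every $h\in\operatorname{supp}(\mathbf g)$ lies in some $E[U]$ with $\mathbf g(E[U])=0$, since otherwise $\operatorname{supp}(B\mathbf X(\{h\}))\subsetneq\operatorname{supp}(B\mathbf g)$. In particular, every nonnegative circuit is a multiple of a unit vector.

Here $P(G)=[0,1]^4$. In a walk from $\mathbf 0$ to $\mathbf 1$, the first and last directions are nonnegative. The first step therefore ends at some $\mathbf X(\{e\})$, and the last starts at some $\mathbf 1-t\mathbf X(\{f\})$ with $0<t\le1$. The latter point has at least three nonzero entries, so the walk has at least three steps. If it has exactly three, then

$$
\mathbf g=\mathbf 1-t\mathbf X(\{f\})-\mathbf X(\{e\})
$$

is a circuit. At least two entries of $\mathbf g$ equal 1, so some entry must be negative. This forces $f=e$, so $\mathbf g(e)=-t$ and all other entries are 1.

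Choose an edge $h$ two positions away from $e$ on the path. Any $E[U]$ containing both $h$ and $e$ also contains the edge between them. Thus $\mathbf g(E[U])>0$ whenever $h\in E[U]$, contradicting the first paragraph. ∎

## 4 Conclusion and Final Remarks

A constant circuit diameter for (MWF) requires only the circuits that trade one edge for a set of edges. With them, a longest path gives a two-step reduction of any forest to at most two edges.

By Theorem 3.2 and Proposition 3.3, the largest circuit diameter of (MWF) over all graphs is 4 or 5. We leave open which value is correct. For walks starting at the origin, the worst case is exactly 4: the proof of Theorem 1.1 reaches any nonempty forest $F$ by building $K$ in at most two steps and then following $K\leftrightarrow F-e\leftrightarrow F$.

## Appendix A. A Walk with Five Steps

*Proof of Theorem 3.2.* Let $F\ne F'$ be forests. Our steps will be reversible, so we may assume $F'\not\subseteq F$. Root each nontrivial component of $F'$ at a leaf. Choose an edge $e=uv\in F'\setminus F$ of maximum depth, with $v$ the parent of $u$. For an edge set $D$, let $D^\circ$ be the set of its edges that avoid both $u$ and $v$.

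Since $F$ is acyclic, $u$ and $v$ have at most one common neighbor $w$ in $F$. Put $T=\{vw\}$ if $w$ exists, and $T=\emptyset$ otherwise. Put $H=\{vp\}$ if $v$ has a parent $p$ in $F'$, and $H=T$ otherwise. Each of $T$ and $H$ has at most one edge, and that edge contains $v$ and differs from $e$. Consider the sequence

$$
\begin{aligned}
F_0&=F, & F_1&=(F^\circ\cup T)+e, & F_2&=F^\circ\cup H,\\
F_3&=((F\cap F')^\circ\cup H)+e, & F_4&=(F'-e)\cup H, & F_5&=F'.
\end{aligned}
$$

All of these sets are forests. Indeed, $F_1,F_2,F_3$ arise from subsets of $F^\circ$ by successively attaching pendant edges. If $v$ has a parent, then $F_4\subseteq F'$. Otherwise $v$ is a root and hence a leaf of $F'$, so it is isolated in $F'-e$ and adding $H$ creates no cycle.

We check that Lemma 3.1 applies to each step.

1. The first step adds only $e$ and deletes only edges that meet $e$. A three-edge path beginning with $e$ would need an edge disjoint from $e$. The only possible triangle through $e$ uses the edge of $T$, which is unchanged.

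2. If $H=T$, the second step only deletes $e$. Otherwise it adds only $vp$ and deletes $T+e$. All changed edges then contain $v$, so the lemma applies with $vp$ as the single edge.

3. The third step adds only $e$, and no deleted edge meets $e$.

4. The fourth step deletes only $e$. All changed edges lie in $F'$, so they contain no triangle. Suppose they contain a path with consecutive edges $e,f_1,f_2$. Since $f_1\notin H$, this path descends from $u$ or $v$ along $f_1$ and descends again along $f_2$. Thus $f_2$ is deeper than $e$, and the choice of $e$ gives $f_2\in F$. But then $f_2\in(F\cap F')^\circ$, so $f_2$ is unchanged, a contradiction.

5. The last step adds only $e$ and deletes at most one edge.

Hence $F_0\leftrightarrow F_1\leftrightarrow\cdots\leftrightarrow F_5$. ∎
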